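# APPROXIMATING WORST-CASE CREDIT LOSSES: LINEAR TIME WITH FEW FACTORS, NP-HARD IN GENERAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The marginal distributions and correlations of obligor values do not determine the loss distribution of a credit portfolio. The chessboard linear programs of Ghosh and Juneja converge to the worst tail probability consistent with such data, but their size is exponential in the number of obligors. We remove this dependence when the correlations come from a fixed number of factors. The obligors may have different continuous marginals, default probabilities, exposures and loadings. We assume a uniform bound on a moment of order above two, and that the loadings remain feasible when scaled up by a fixed proportion. An explicit grouping rule then produces, in linear time, a portfolio of bounded size whose set of attainable loss distributions is within a prescribed Wasserstein distance of the original set. This yields worst-case tail probabilities up to any fixed additive error in the probability and the threshold. Some restriction on the correlations is necessary. For identical loans with normal marginals in many uncorrelated sectors, and thresholds between the expected loss and half the portfolio, we identify an interval that asymptotically contains the worst case. Whenever its two ends differ, it is NP-hard to tell them apart.

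## 1 INTRODUCTION

Most portfolio credit models declare an obligor to be in default when a latent value falls below a threshold. The modeler specifies the marginal distribution of each value and a correlation matrix, usually through loadings on a few economic factors. A copula then completes the model. With the normal copula and one factor, this leads to the large-portfolio formula of Vasicek (2002) and to the capital rules analysed by Gordy (2003). Other copulas with the same correlations can give much heavier losses (Frey, McNeil, and Nyfeler 2001).

Ghosh and Juneja (2006) therefore proposed to maximize the tail probability over all joint distributions with the given marginals and correlations. They approximated the maximum by linear programs over the chessboard distributions of Ghosh and Henderson (2002). With $d$ obligors and $n$ cells per axis, these programs have $n^d$ variables, while real portfolios have hundreds of obligors. They suggested two remedies: grouping similar obligors, and adapting approximation algorithms for multi-index transportation problems. They left open how accurate either can be.

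Later work has largely used other kinds of information. Bounds are available when one knows only the marginals (Embrechts, Puccetti, and Rüschendorf 2013), when the variance of the total loss is also bounded (Bernard, Rüschendorf, and Vanduffel 2017), and when the joint law of each risk with a factor is known (Bernard, Rüschendorf, Vanduffel, and Wang 2017). Altschuler and Boix-Adserà (2023) give polynomial-time algorithms for structured problems with marginal constraints. De Vecchi, Nendel, and Vanduffel (2026) show that dependence constraints imposed with a tolerance do not lower the worst case at sufficiently extreme confidence levels. For heterogeneous portfolios with all correlations prescribed exactly, we know of no earlier approximation scheme that is polynomial in $d$, even with one factor.

We give such a scheme for any fixed number of factors, and we show that none exists for general correlations unless P = NP. Section 1.1 states the problem and Section 1.2 describes the results.

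### 1.1 Formal Definition

A portfolio $P$ has $d$ obligors. The value $X_i$ of obligor $i$ has a continuous distribution $F_i$, standardized to mean 0 and variance 1. We fix $q>2$ and $M<\infty$, and assume throughout that

$$E|X_i|^q\le M\quad\text{for all } i. \tag{1}$$

Obligor $i$ defaults when $X_i\le v_i$, where $F_i(v_i)=p_i$. The exposures $e_i\ge0$ sum to 1. A random vector is *feasible* for $P$ if it has marginals $F_i$ and its covariance matrix equals the given matrix $\Sigma$. The loss and the worst-case tail probability are

$$L=\sum_{i=1}^d e_i\,I(X_i\le v_i),\qquad R(u)=\sup_{X\text{ feasible}}\Pr(L>u).$$

Let $\mathcal L(P)$ be the set of laws of $L$ over all feasible $X$. Two sets of laws are *$\varepsilon$-close* if every law in either set can be coupled with a law in the other so that $E|L-L'|\le\varepsilon$. If $\mathcal L(P)$ is $\varepsilon^2$-close to a set with worst-case tail probability $R'$, then Markov's inequality gives

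$$R'(u+\varepsilon)-\varepsilon\le R(u)\le R'(u-\varepsilon)+\varepsilon\quad\text{for all }u. \tag{2}$$

We call $P$ a *$k$-factor portfolio* if it is given with loadings $b_i\in\mathbf R^k$ such that

$$|b_i|\le1,\qquad \Sigma_{ij}=b_i\cdot b_j\quad(i\ne j).$$

This restricts only the covariance matrix. No law is assumed for the factors, and no conditional independence is assumed.

Write $P[s]$ for the same portfolio with loadings $sb_i$. We say that $P$ has *margin* $\delta\in(0,1]$ if $(1+\delta)|b_i|\le1$ for all $i$ and $P[1+\delta]$ has a feasible vector. For a common normal or Student $t$ marginal, the second condition follows from the first.

### 1.2 Contributions

Our main result concerns $k$-factor portfolios with margin $\delta$. Theorem 3.1 shows that an explicit grouping rule reduces any such portfolio to a size independent of $d$, while changing the whole set $\mathcal L(P)$ by at most $\varepsilon$. Marginals and covariances are matched exactly in both portfolios, and the exposures may be arbitrarily concentrated. For fixed $k,\delta,\varepsilon,q,M$, Theorem 3.2 then computes $R$ in the sense of (2) in $O(d)$ operations. When all obligors fall into large pools, Proposition 3.4 reduces the problem to one about measures in dimension $k+1$. This is a worst-case counterpart of Vasicek's formula.

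Sorting items into types is a standard device in approximation schemes, and we resample within a type as in the finite de Finetti theorem of Diaconis and Freedman (1980). The difficulty lies in the $d(d-1)/2$ covariance equations. Rounding the loadings by $\theta$ can move $\Sigma$ by order $\theta d$ in operator norm, so the usual sensitivity bounds for convex programs are not uniform in $d$. Nor can small exposures simply be dropped, since an obligor with a high loading constrains the law of the factor even if its exposure is zero. Section 2 develops corrections that restore all the equations at a cost independent of $d$.

Our second result, Theorem 4.1, treats identical loans with normal marginals in many uncorrelated sectors, with $p<u<1/2$ and smallest eigenvalue at least $\eta$. Up to a small error, $R(u)$ lies between a variational constant $r(p,u,\eta)$ and Markov's bound $p/u$. Unless P = NP, no polynomial-time algorithm can distinguish the two ends when they differ. Hardness was known for Boolean pairwise statistics, both for exact consistency (Pitowsky 1991) and for approximate consistency and inference (Kilian and Naor 1995). With normal marginals every correlation matrix is feasible, and we determine the exact gap.

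Section 5 extends the results to other risk measures. Our errors are additive, and the constant in the running time is very large: the final linear program is exponential in the size of the reduced portfolio. We do not claim that the scheme is practical in its present form.

## 2 MATCHING MARGINALS AND COVARIANCES EXACTLY

Suppose that $\mu_1,\dots,\mu_d$ are random probability measures on $\mathbf R$, with $E\mu_j=F_j$ and means $W_j$. Given these measures, draw the $X_j$ independently from the $\mu_j$. Then $X_j$ has law $F_j$, and

$$\mathrm{Cov}(X_i,X_j)=\mathrm{Cov}(W_i,W_j)\quad(i\neq j). \tag{3}$$

Our first proposition makes small adjustments to the $W_j$ without disturbing the marginals. The second supplies small adjustments with prescribed covariances.

By Hölder's inequality and (1), every marginal $F$ satisfies $\int x^+dF\ge c$, where $c=\frac12M^{-1/(q-2)}$. The function

$$\psi_F(x)=\frac{I(x>0)-F((0,\infty))}{\int y^+\,dF(y)}$$

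therefore satisfies $|\psi_F|\le1/c$, $\int\psi_F\,dF=0$ and $\int x\psi_F\,dF=1$.

**Proposition 2.1** *Let $0<\gamma<1$, and let $\nu$ be a random measure with $\nu(\mathbf R)\le1-\gamma$ and $E\nu\le(1-\gamma)F$. Let $W$ be a centered random variable with $|W-\int x\,d\nu|\le c\gamma^2/2$. Then there is a random probability measure $\mu\ge\nu$, determined by $(\nu,W)$, with $E\mu=F$ and $\int x\,d\mu=W$.*

**Proof:** Put $\rho=1-\nu(\mathbf R)\ge\gamma$ and $\Delta=W-\int x\,d\nu$. The probability measure $\lambda=(F-E\nu)/E\rho$ satisfies $\lambda\ge\gamma F$. Its mean is $m=E\Delta/E\rho$, so $|m|\le c\gamma/2$. Define

$$\mu=\nu+\rho\lambda+(\Delta-\rho m)\,\psi_F\,F .$$

This measure has mass 1, mean $W$ and expectation $F$. Since $|\Delta-\rho m|\le\rho c\gamma$, the last term is at least $-\rho\gamma F\ge-\rho\lambda$. Hence $\mu\ge\nu$. □

**Proposition 2.2** *Let $\Gamma$ be positive semidefinite, with diagonal entries at most $\zeta\in(0,1/8]$ and at most $k$ eigenvalues greater than 1. Then there is a centered random vector $V$ with $EV_iV_j=\Gamma_{ij}$ for $i\ne j$ and*

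$$|V_j|\le\sqrt{k\zeta}+2\zeta^{1/3}\quad\text{for all } j.$$

**Proof:** Split $\Gamma$ spectrally as $CC^T+\Gamma_0$, where $C$ has $k$ columns and $0\preceq\Gamma_0\preceq I$. Both parts have diagonal at most $\zeta$. Multiplying $C$ by a vector of independent random signs gives covariance $CC^T$ and entries bounded by $\sqrt{k\zeta}$.

For $\Gamma_0$ we use the sine transform of Krivine (1979). Put $a=\zeta^{-2/3}$, and let $S$ have entries $\sin(a(\Gamma_0)_{ij})$. By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with diagonal at most $\zeta$ multiplies operator norms by at most $\zeta$. Thus the $l$th entrywise power of $\Gamma_0$ has norm at most $\zeta^{l-1}$. Since $a^3\zeta^2=1$ and $a\zeta\le1/2$,

$$\|S-a\Gamma_0\|\le\sum_{l=3,5,\dots}\frac{a^l\zeta^{l-1}}{l!}\le\sinh 1-1<\frac12 .$$

The diagonal entries of $S$ are at most $1/2$. Replacing them by ones therefore gives a correlation matrix. Let $G$ be a centered normal vector with this covariance. For $i\neq j$, the arcsine formula gives

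$$E[\mathrm{sign}(G_i)\,\mathrm{sign}(G_j)]=\frac{2a}{\pi}(\Gamma_0)_{ij}.$$

The vector $\sqrt{\pi/(2a)}\,\mathrm{sign}(G)$ thus has the off-diagonal covariances of $\Gamma_0$, and its entries are bounded by $2\zeta^{1/3}$. Take the two vectors to be independent and add them. □

### 2.1 Chessboards in Bounded Dimension

Divide the line into $n$ intervals of equal probability under $F_i$. The conditional mean of $X_i$ given its interval converges to $X_i$ in $L^2$, uniformly over marginals satisfying (1). Indeed, clipping $X_i$ at $\pm a$ shows that the error is at most

$$(Ma^{2-q})^{1/2}+2a/\sqrt n\quad\text{for every } a>0. \tag{4}$$

As in the chessboard method, we assume that these conditional means can be evaluated to any prescribed accuracy.

A *chessboard distribution* assigns a probability to each product of such intervals, with uniform margins. Within each product, the coordinates are independent and follow their restricted marginals.

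**Proposition 2.3** *Suppose that $P$ has at most $d_0$ obligors, and that the covariance $t\Sigma+(1-t)I$ is attainable with its marginals for some $t\ge1+\delta$. For each $\varepsilon\in(0,1)$, one can write down a polytope of chessboard distributions whose loss laws, with the $p_i$ rounded to the grid, are $\varepsilon$-close to $\mathcal L(P)$. The size of the polytope is bounded in terms of $d_0,\delta,\varepsilon,q,M$.*

**Proof:** If $|\Delta_{ij}|\le c^2/d_0^2$, then $1+\sum_{i<j}\Delta_{ij}\psi_{F_i}(x_i)\psi_{F_j}(x_j)$ is a density with respect to the product of the $F_i$. It has the right marginals and has covariances $\Delta_{ij}$. Mix it with a law of covariance $t\Sigma+(1-t)I$, giving the latter weight $1/t$. This shows that every symmetric off-diagonal perturbation of $\Sigma$ with entries at most $r_0=\delta c^2/(2d_0^2)$ in absolute value is attainable.

Put $\zeta=\varepsilon r_0/12$. By (4), we can choose $n\ge2/\varepsilon$ and rational step functions $y_i$ on the intervals with $\|X_i-y_i(X_i)\|_2\le\zeta$. Define the polytope by the linear constraints

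$$|E\,y_i(X_i)y_j(X_j)-\Sigma_{ij}|\le3\zeta\quad(i\ne j).$$

The cell probabilities of every feasible vector satisfy these constraints. Conversely, every chessboard in the polytope has covariances within $6\zeta$ of $\Sigma$. Mixing in a law with the opposite error, with weight at most $6\zeta/r_0=\varepsilon/2$, makes it feasible. Finally, rounding each $p_i$ to a multiple of $1/n$ makes the loss a function of the cell and changes it by at most $1/n$ in $L^1$. □

## 3 A FORMULATION OF BOUNDED SIZE

Fix $k\ge1$ and $\delta,\varepsilon\in(0,1]$, and put $\gamma=\delta\varepsilon/20$. For $\theta>0$, write

$$\xi=2\theta+M^{1/q}\big((k+1)\theta\big)^{1/2-1/q},\qquad \zeta=2\xi^2 .$$

Choose $\theta$ so small that

$$(k+5)\theta\le\gamma,\qquad\zeta\le\tfrac18,\qquad 3\sqrt\theta+\xi+\sqrt{k\zeta}+2\zeta^{1/3}\le c\gamma^2/2. \tag{5}$$

A power of $\gamma/(2k)$ will do, with exponent depending only on $q$ and $M$. Fix a partition of the ball of radius $\theta^{-1/2}$ in $\mathbf R^k$ into $N\le(5\theta^{-3/2})^k$ sets of diameter at most $\theta$. Define $\kappa>0$ by $\kappa^2=\gamma\theta^3/(4N)$.

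**The grouping rule.**

1. Sort the obligors into classes by rounding their loadings, default probabilities and interval means, so that any two members of a class satisfy
$$|b_i-b_j|\le\theta/2,\qquad|p_i-p_j|\le\theta,\qquad\|F_i^{-1}-F_j^{-1}\|_{L^2(0,1)}\le\kappa .$$
By (4), the number $T$ of nonempty classes is bounded independently of $d$.
2. Put $\beta=\theta\kappa^2/(2T)$. Declare every obligor with $e_i>\beta$ to be *single*.
3. Let the remaining members of class $t$ have total exposure $E_t$. If $E_t\ge\beta/\kappa^2$, they form a *pool* with weights $w_i=e_i/E_t$. Otherwise, if there are at least $\kappa^{-2}$ of them, they form a pool with equal weights summing to 1. In the remaining case they are all declared single.
4. Form $P'$ by keeping the singles and replacing each pool by $\lceil\kappa^{-2}\rceil$ copies of one of its members. The copies have that member's marginal, default probability and loading. They share the exposure $E_t$ equally and have equal weights.

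In both $P$ and $P'$,

$$\sum_{i\in\text{pool }t}w_i^2\le\kappa^2\ \text{ for each }t,\qquad\sum_t\sum_{i\in\text{pool }t}|e_i-E_tw_i|\le\frac{2T\beta}{\kappa^2}=\theta. \tag{6}$$

**Theorem 3.1** *Let $P$ be a $k$-factor portfolio with margin $\delta$ that satisfies (1). Then $\mathcal L(P)$ and $\mathcal L(P')$ are $\varepsilon$-close. The number of obligors in $P'$ is bounded in terms of $k,\delta,\varepsilon,q,M$. If $P$ has at most $m$ distinct marginals, this number is at most $m\,(2k/(\delta\varepsilon))^{Ck}$, where $C=C(q,M)$.*

**Theorem 3.2** *Fix $k,\delta,\varepsilon,q,M$. Given a $k$-factor portfolio with margin $\delta$ that satisfies (1), one can compute a function $R'$ obeying (2) with $O(d)$ arithmetic operations and evaluations of interval means.*

Both theorems rest on the following proposition, which needs no margin.

**Proposition 3.3** *Let $0<s\le2$, with $s|b_i|\le1$ for all $i$. Every feasible vector for $P[s]$ can be coupled with a feasible vector for $P'[(1-\gamma)^2s]$ so that their losses satisfy $E|L-L'|\le4\gamma$. The same holds with $P$ and $P'$ exchanged.*

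**Proof:** We use only (6) and the properties of the classes, so one argument covers both directions. Call the two portfolios the source and the target. Rename $sb_i$ as $b_i$, so that loadings within a class differ by at most $\theta$. Let $X$ be feasible for the source, and let $B$ be the matrix whose rows are the source loadings.

*Step 1: a factor.* Since $BB^T\preceq\Sigma$, the matrix $I-B^T\Sigma^+B$ is positive semidefinite, where $\Sigma^+$ is the pseudoinverse. Let $Z$ be $B^T\Sigma^+X$ plus an independent centered normal vector with this covariance. Then $EZ=0$, $\mathrm{Cov}(Z)=I$ and $\mathrm{Cov}(X,Z)=B$. It follows that the variables $X_i-b_i\cdot Z$ are uncorrelated and have variance at most 1.

For each target obligor $j$, put $U_j=X_j$ if $j$ is single, and $U_j=b_j\cdot Z$ if $j$ is pooled. With $B'$ the matrix of target loadings,

$$EU_iU_j=b_i\cdot b_j\quad(i\ne j),\qquad\mathrm{Cov}(U)\preceq B'B'^T+I. \tag{7}$$

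Call the event that $Z$ lies in a given one of the $N$ fixed sets a *good cell* if its probability is at least $\theta/N$. Let $H$ be the union of the good cells. Since $E|Z|^2=k$, we have $\Pr(H^c)\le(k+1)\theta$.

*Step 2: resampling the pools.* For a pooled target obligor $j$, define

$$\nu_j^0=\sum_iw_i\,\delta_{F_j^{-1}(F_i(X_i))},\qquad Y_j=\int x\,d\nu_j^0,\qquad\bar b=\sum_iw_ib_i .$$

The sums run over the corresponding source pool, and $\delta_x$ denotes a point mass. Then $E\nu_j^0=F_j$. The closeness of the marginals gives $\|Y_j-\sum_iw_iX_i\|_2\le\kappa$. Step 1 and (6) give $\|\sum_iw_iX_i-\bar b\cdot Z\|_2\le\kappa$. Hence

$$\|Y_j-\bar b\cdot Z\|_2\le2\kappa. \tag{8}$$

The event $D_j=\{|Y_j-\bar b\cdot Z|>\theta\}$ thus has probability at most $4\kappa^2/\theta^2=\gamma\theta/N$. In particular, it occupies at most a fraction $\gamma$ of any good cell. Define

$$\nu_j^1=\begin{cases}\nu_j^0&\text{on }H\setminus D_j,\\ E[\nu_j^0\mid C\setminus D_j]&\text{on }C\cap D_j,\text{ for each good cell }C,\\0&\text{on }H^c.\end{cases}$$

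Then $E\nu_j^1\le F_j/(1-\gamma)$. On $H$, the mean of $\nu_j^1$ is within $2\theta$ of $\bar b\cdot Z$, and $|(\bar b-b_j)\cdot Z|\le\sqrt\theta$. Therefore

$$\Big|\int x\,d\nu_j^1-U_jI(H)\Big|\le3\sqrt\theta\quad\text{almost surely}. \tag{9}$$

For a single $j$, put $\nu_j^0=\delta_{X_j}$, $Y_j=X_j$, $D_j=\emptyset$ and $\nu_j^1=I(H)\nu_j^0$. The bound on $E\nu_j^1$ and (9) hold in this case too.

*Step 3: restoring the covariances.* Let $m=E[UI(H)]=-E[UI(H^c)]$ and $\hat U=UI(H)-m$. The covariance lost in passing from $U$ to $\hat U$ is

$$\Gamma=\mathrm{Cov}(U)-\mathrm{Cov}(\hat U)=E[UU^TI(H^c)]+mm^T .$$

We have $0\preceq\Gamma\preceq\mathrm{Cov}(U)$, so by (7) at most $k$ eigenvalues of $\Gamma$ exceed 1.

By (8), $\|U_j-Y_j\|_2\le2\kappa+\theta\le2\theta$. By Jensen's inequality, $E|Y_j|^q\le M$. Hölder's inequality now gives $\|U_jI(H^c)\|_2\le\xi$. Hence $|m_j|\le\xi$ and $\Gamma_{jj}\le\zeta$.

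Take $V$ from Proposition 2.2, independent of $(X,Z)$, and put

$$W=(1-\gamma)^2(\hat U+V),\qquad\nu_j=(1-\gamma)^2\nu_j^1 .$$

Then $EW=0$ and $EW_iW_j=(1-\gamma)^4\,b_i\cdot b_j$ for $i\ne j$.

*Step 4: restoring the marginals.* We have $\nu_j(\mathbf R)\le1-\gamma$ and $E\nu_j\le(1-\gamma)F_j$. By (5) and (9), $|W_j-\int x\,d\nu_j|\le c\gamma^2/2$. Proposition 2.1 gives $\mu_j\ge\nu_j$ with mean $W_j$ and expectation $F_j$. Given $(X,Z,V)$, draw the $X_j'$ independently from the $\mu_j$. By (3), $X'$ is feasible for the target with its loadings multiplied by $(1-\gamma)^2$.

*Step 5: comparing the losses.* Let $\bar p_t$ be the default probability of one member of class $t$. Put $Q_t=\sum_iw_iI(F_i(X_i)\le\bar p_t)$, with the sum over source pool $t$, and let

$$L^*=\sum_{j\text{ single}}e_jI(X_j\le v_j)+\sum_tE_tQ_t .$$

By (6) and the closeness of the default probabilities, $E|L-L^*|\le2\theta$.

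On $H\setminus D_j$ we have $\mu_j\ge(1-\gamma)^2\nu_j^0$, and this event fails with probability at most $(k+2)\theta\le\gamma$. So the masses that $\mu_j$ and $\nu_j^0$ give to $(-\infty,v_j]$ differ by at most $3\gamma$ in $L^1$. For a single obligor, this says that its default indicator changes with probability at most $3\gamma$.

For $j$ in pool $t$, the mass $\nu_j^0((-\infty,v_j])$ is within $\theta$ of $Q_t$ in $L^1$. By conditional independence and (6), the weighted default fraction of target pool $t$ is within $\kappa$ of its conditional mean in $L^2$. Replacing the weights by the actual target exposures costs at most another $\theta$. In total,

$$E|L-L'|\le3\gamma+4\theta+\kappa\le4\gamma .$$

This completes the proof. □

**Proof of Theorem 3.1:** Apply Proposition 3.3 with $s=1+\delta$. Since $(1-\gamma)^4(1+\delta)^2\ge1+\delta$, each of $P$ and $P'$ admits a law with its off-diagonal covariances multiplied by some $t_1\ge1+\delta$.

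Now apply the proposition with $s=1$. A feasible law for either portfolio gives a law for the other in which these covariances are multiplied by $t_0=(1-\gamma)^4\ge1-4\gamma$. Mix in the law from the previous paragraph with weight $(1-t_0)/(t_1-t_0)\le4\gamma/\delta$. The result is exactly feasible, and the loss has moved by at most $4\gamma+4\gamma/\delta\le\varepsilon$ in $L^1$.

The portfolio $P'$ has at most $1/\beta+T\lceil\kappa^{-2}\rceil\le16TN/(\gamma\theta^4)$ obligors. With $m$ distinct marginals, $T\le m(2+4\sqrt k/\theta)^k(1+1/\theta)$. The stated bound follows from the choice of $\theta$. □

**Proof of Theorem 3.2:** Apply the grouping rule with accuracy $\varepsilon^2/2$, which takes $O(d)$ operations. The preceding proof shows that $P'$ meets the hypothesis of Proposition 2.3. Apply that proposition with accuracy $\varepsilon^2/2$, and let $R'(u)$ be the maximum of $\Pr(L>u)$ over the resulting polytope. The loss takes a bounded number of values, so a bounded number of linear programs of bounded size determine $R'$. Inequality (2) follows. □

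### 3.1 Portfolios Without Single Obligors

Suppose that the rule produces no singles. This happens, for example, when all exposures are at most $\beta$ and every nonempty class has at least $\kappa^{-2}$ members. Let $(F_t,v_t,b_t)$ describe the representative of pool $t$. Define $R_\infty(u)$ as the supremum of $\Pr(A)$ over events $A$, random vectors $Z\in\mathbf R^k$ and variables $X_t\sim F_t$ such that

$$\begin{gathered}EZ=0,\qquad\mathrm{Cov}(Z)=I,\qquad E[X_t\mid I(A),Z]=b_t\cdot Z,\\ \sum_tE_t\Pr(X_t\le v_t\mid I(A),Z)\ge u\quad\text{on }A.\end{gathered}\tag{10}$$

This is a linear program in the separate laws of the triples $(I(A),Z,X_t)$, which must agree on $(I(A),Z)$. It involves no joint law of different pools.

**Proposition 3.4** *Under the hypotheses of Theorem 3.1, suppose that the rule with accuracy $\varepsilon^2$ produces no singles. Then*

$$R_\infty(u+2\varepsilon)-\varepsilon\le R(u)\le R_\infty(u-\varepsilon)+\varepsilon .$$

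**Proof:** The closeness assertion of Theorem 3.1 holds, with the same proof, for any number $n\ge\kappa^{-2}$ of copies per pool. Let $R_n$ be the corresponding worst case. By (2), it suffices to show that $\liminf R_n(u')\ge R_\infty(u)$ for $u'<u$, and that $\limsup R_n(u)\le R_\infty(u)$.

For the first claim, take a solution of (10) and draw all copies independently given $(I(A),Z)$. This is feasible by (3), and the law of large numbers applies.

For the second, take nearly optimal vectors for $R_n(u)$. Let $A=\{L>u\}$, construct $Z$ as in Step 1, and let $X_t$ be a uniformly chosen member of pool $t$. The average of that pool is within $n^{-1/2}$ of $b_t\cdot Z$ in $L^2$. Pass to a weak limit along a subsequence attaining the upper limit. Testing against bounded continuous functions of $(I(A),Z)$, and using the continuity of the $F_t$, gives (10), except that we only know $\mathrm{Cov}(Z)=C\preceq I$.

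The squared pool averages are uniformly integrable by (1), and hence so are the $(b_t\cdot Z)^2$. Thus $b_t^TCb_t=|b_t|^2$, which means that $(I-C)b_t=0$. Adding to $Z$ an independent centered normal vector of covariance $I-C$ restores the covariance and preserves the other conditions. □

## 4 LARGE PROBLEMS WITH MANY FACTORS

In this section the marginals are standard normal with distribution function $\Phi$, and $e_i=1/d$. All obligors have default probability $p=\Phi(v)$. Fix $0<p<u<1/2$ and $0<\eta<1$. We say that $\Sigma$ has *$n$ sectors* if it is block diagonal with $n$ blocks of equal size.

Consider an event $A$ and real random variables $S\ge0$, $Y$ and $X$. Call $(A,S,Y,X)$ *admissible* if:

- $X$ is standard normal and $ES^2=1-\eta$;
- given $(I(A),S)$, the variable $Y$ is normal with mean 0 and variance $S^2$;
- $E[X\mid I(A),S,Y]=Y$;
- $\Pr(X\le v,\,A)\ge u\Pr(A)$.

Let $r=r(p,u,\eta)$ be the supremum of $\Pr(A)$ over admissible quadruples.

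**Theorem 4.1** *Fix $\varepsilon>0$ and $u'\in[u,1/2)$. For every sufficiently large fixed $n$, the following hold for correlation matrices $\Sigma\succeq\eta I$ with $n$ sectors.*

*(a) Every such matrix has $r-\varepsilon\le R(u)\le p/u$.*

*(b) Suppose that $r+2\varepsilon<p/u'$. Unless P = NP, no polynomial-time algorithm, given such a matrix with rational entries, distinguishes $R(u')\ge p/u'-\varepsilon$ from $R(u)\le r+\varepsilon$.*

*Moreover, $r\le C\eta$ for some $C=C(p,u)$, and $r<p/u$ whenever $\eta<1-p/u$.*

Taking $u'=u$ shows that the interval in (a) cannot be narrowed by an efficient algorithm on all inputs. Taking $u$ near $p$ and then $\eta$ small shows that a worst case near 1 cannot be distinguished from one near 0. Taking $u'>u$ rules out an extension of Theorem 3.2 to general correlations. For comparison, Hoeffding's inequality shows that the normal copula gives all these portfolios a tail probability of at most $e^{-2n(u-p)^2}$.

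The reduction has to write down the exact covariance of a law built from a satisfying assignment that it does not know. Kilian and Naor (1995) introduced zero-knowledge proofs for this purpose. We use a version of the randomized tableaux of Kilian (1988) and Dwork et al. (1992), together with the smooth repetition of Khot (2002). The decoding argument follows Guruswami et al. (2016) and Briët, Regev, and Saket (2017), who also combine it with a central limit theorem.

### 4.1 Labelings with Known Pairwise Statistics

We use three published results.

- It is NP-hard to distinguish satisfiable 3-CNF formulas from *far* ones, in which every assignment violates at least a tenth of the clauses (Håstad 2001).
- For every Boolean function there are maps $g_1,\dots,g_\ell$ into the symmetric group $S_5$, each depending on one input bit, whose product is the identity exactly when the function is true (Barrington 1989).
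- If a two-prover game has value at most $1-a$, its $T$-fold parallel repetition has value at most $(1-a')^T$. Here $a'>0$ depends only on $a>0$ and the sizes of the answer sets (Raz 1998).

**Proposition 4.2** *For every $\tau\in(0,1)$ there are a constant $\Lambda$ and a polynomial-time procedure with the following behaviour. Given a 3-CNF formula, it either rejects, or outputs a set $\mathcal Q$ and a rational positive semidefinite matrix $K$ indexed by $\mathcal Q\times\{1,\dots,\Lambda\}$. Each diagonal block of $K$ is a diagonal matrix of trace 1.*

*(i) A satisfiable formula is not rejected, and there is a random map $\sigma$ such that $K((Q,a),(Q',a'))=\Pr(\sigma(Q)=a,\ \sigma(Q')=a')$.*

*(ii) If a far formula is not rejected, then for every $f=(f_Q)_{Q\in\mathcal Q}$ in the range of $K$, less than a fraction $\tau$ of the $Q$ satisfy both $\|f_Q\|_\infty\ge\tau$ and $\|f_Q\|_2\le1/\tau$.*

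**Proof:** *The checks.* Represent each Boolean variable as the sum modulo 2 of three *shares*. Each clause is then a function of at most nine shares. Express it by maps $g_1,\dots,g_\ell$ as above, with a common constant $\ell\ge2$.

Give each clause its own $S_5$-valued variables $h_j,h_j'$ for $1\le j\le\ell$, and $\rho_j,\rho_j'$ for $1\le j<\ell$. Let $\rho_0,\rho_\ell,\rho_0',\rho_\ell'$ be the identity. Impose three kinds of *checks*:

$$h_j=\rho_{j-1}^{-1}\,g_j\,\rho_j,\qquad h_j'=(\rho_{j-1}')^{-1}h_j\,\rho_j',\qquad h_1'\cdots h_\ell'=\mathrm{id}.$$

Together these imply the clause. So for a far formula, every assignment violates a constant fraction of the checks. A *label* of a check is a satisfying assignment of its variables. Each check has at most a constant number $\Lambda_0$ of labels.

*Pairwise statistics.* Given a satisfying assignment of the formula, choose the shares uniformly subject to their sums, choose all $\rho_j,\rho_j'$ independently and uniformly, and solve for $h$ and $h'$. For each clause, $h$ is uniform over tuples with product id. The same is true of $h'$, even conditionally on all random choices other than that clause's $\rho'$.

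The joint law of the labels of any two checks does not depend on the satisfying assignment. There are three cases.

- Neither check is of the third kind. The labels are then functions of the $\rho$'s, the $\rho'$'s and at most two shares. Any two distinct shares are independent and uniform.
- One check is of the third kind, and the other is of the second or third kind in the same clause. Both labels are then functions of that clause's $(h,\rho')$, whose law is known.
- One check is of the third kind, and the other is any other check. The labels are then independent, and their laws are given by the first two cases.

These rules can be applied to any formula. They define a matrix $K_0$ of pairwise probabilities, indexed by pairs (check, label).

Reject the formula unless $K_0\succeq0$ and every vector $f$ in the range of $K_0$ is *consistent*. This means that, for each variable $x$ and value $z$, the sum of $f$ over the labels that set $x=z$ is the same for all checks containing $x$. Both conditions can be tested by linear algebra. Both hold for a satisfiable formula, since $K_0$ is then the second-moment matrix of a random consistent indicator vector.

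Let $\mathcal Q$ be the set of $m$-tuples of checks, where $m$ is a constant chosen below. Put $K=K_0^{\otimes m}$, padded with zeros to $\Lambda=\Lambda_0^m$ labels per tuple. Using an independent random solution in each of the $m$ positions proves (i).

*Far formulas.* Consider the following game. The first prover receives a uniform $Q\in\mathcal Q$. The second receives the tuple $Q^\circ$ obtained by choosing $T$ random positions and replacing each check there by a random one of its variables. They win if the second answer is the restriction $\pi(a)$ of the first answer $a$.

Once the positions and the other checks are fixed, winning requires winning $T$ copies of the game that compares a random check with one of its variables. That game has value bounded away from 1. By Raz's theorem, we can choose $T$, independently of $m$, so that our game has value below $\tau^5/32$.

The fibres of $\pi$ have size at most $t=\Lambda_0^T$. Two distinct labels of $Q$ have the same restriction with probability at most $T/m$. Take $m=T\lceil16t^2/\tau^4\rceil^2$.

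Let $f$ lie in the range of $K$. It is a linear combination of tensor products of consistent vectors. Hence the vector $f_{Q^\circ}(b)=\sum_{\pi(a)=b}f_Q(a)$ depends only on $Q^\circ$.

Suppose that at least a fraction $\tau$ of the $Q$ satisfy the two inequalities in (ii). On such a $Q$, the first prover answers a label $a_Q$ with $|f_Q(a_Q)|\ge\tau$. The second prover answers uniformly from the list $\{b:|f_{Q^\circ}(b)|\ge\tau/2\}$ whenever this list is nonempty.

For such a $Q$, the set $\{a:|f_Q(a)|\ge\tau/(4t)\}$ has at most $16t^2/\tau^4$ elements. So $\pi$ is injective on it with probability at least $1/2$. The labels outside this set contribute at most $\tau/4$ in absolute value to any fibre sum. When injectivity holds, the list therefore contains $\pi(a_Q)$, and each member of the list is the image of a label with $|f_Q(a)|\ge\tau/4$. There are at most $16/\tau^4$ such labels. The provers thus win with probability at least $\tau^5/32$, a contradiction. □

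### 4.2 Proof of Theorem 4.1

*Bounds on $r$.* For an admissible quadruple, Jensen's inequality gives $EY^{2l}\le EX^{2l}$. Thus $ES^{2l}\le1$ for every $l$, and $S\le1$ almost surely. Also $E(X-Y)^2=\eta$. Choose $a>0$ with $\Phi(v+a)<u$. Since $v+a<0$ and $S\le1$,

$$u\Pr(A)\le\Pr(Y\le v+a,\,A)+\eta/a^2\le\Phi(v+a)\Pr(A)+\eta/a^2 .$$

This gives $r\le C\eta$.

Next suppose that $g=1-\eta-p/u>0$. Since $\Pr(A)\le p/u$, we have $E[S^2I(A^c)]\ge g$, and hence $\Pr(S^2\ge g/2,\,A^c)\ge g/2$. So $E[(v-Y)^+I(A^c)]$ is bounded below by a positive constant. By the inequalities of Jensen and Cauchy–Schwarz, it is at most

$$E[(v-X)^+I(A^c)]\le\|(v-X)^+\|_2\,\big(p-u\Pr(A)\big)^{1/2}.$$

Therefore $r<p/u$.

*Part (a).* The upper bound is Markov's inequality.

Admissibility is preserved by mixing laws. One admissible law is as follows. With probability $1-\eta$, let $S=1$ and $X=Y$, and let $A$ fail. Otherwise let $S=Y=0$, let $X$ be standard normal, and let $A=\{|X|\ge|v|\}$. This law has $\Pr(X\le v\mid A)=1/2$. Mixing a little of it into a nearly optimal law gives a quadruple with $\Pr(A)\ge r-\varepsilon/2$ and $\Pr(X\le v\mid A)>u$.

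Write $\Sigma=\eta I+(1-\eta)\Sigma^\circ$, and let $G$ be centered normal with covariance $\Sigma^\circ$. Independently of $G$, draw one copy of $I(A)$, and then a conditionally independent copy of $S$ for each sector. Draw the $X_i$ independently from the conditional law of $X$ given $I(A)$, the sector's $S$, and $Y=SG_i$. This vector is feasible by (3). Given $A$, the sectors are independent and the expected loss exceeds $u$ by a fixed amount. Chebyshev's inequality completes the proof of (a).

*Part (b): the construction.* Fix a rational $\alpha$ with $\max(2p,\ p/u'-\varepsilon/2)<\alpha<p/u'$. For a standard normal $X$, let $s$ be the indicator of the symmetric tail event of probability $\alpha$. Then $E[X\mid s]=0$ and $\Pr(X\le v\mid s=1)=p/\alpha>u'$.

Given $s$, divide the line into $n$ equiprobable intervals, and let $J\in\mathbf Z_n$ index the interval containing $X$. Thus $J$ is uniform and independent of $s$. Apply Proposition 2.1, with $\gamma=1/n$, to $1-1/n$ times the conditional law of $X$ given $(s,J)$. We obtain laws $\mu_{s,j}$ that average to the standard normal law. Their means $y_s(j)$ can be chosen rational, with $\sum_jy_s(j)=0$ for each $s$. The quantity $\sigma_n^2=Ey_s(J)^2$ is at most 1 and tends to 1. A draw from $\mu_{1,J}$ defaults with probability at least $(1-1/n)p/\alpha$.

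The matrix $D(j,j')=E[y_s(j+J)\,y_s(j'+J)]$ is positive semidefinite and annihilates constant vectors. Apply Proposition 4.2 with $\tau=n^{-2}$. If it rejects, the formula is unsatisfiable. Otherwise, for $Q\in\mathcal Q$ and $\omega\in\mathbf Z_n^\Lambda$, define

$$(\Psi h)(Q,\omega)=\sum_{a=1}^\Lambda h(Q,a,\omega_a),\qquad\Gamma=\Psi(K\otimes D)\Psi^T .$$

The matrix $\Gamma$ is positive semidefinite, and its diagonal entries equal $\sigma_n^2$.

Each of the $n$ sectors contains $n$ obligors of every type $(Q,\omega)$. Distinct obligors in the same sector have correlation $1-\eta$ times the entry of $\Gamma$ for their types. Each block of $\Sigma$ is therefore

$$(1-\eta)\,\Gamma\otimes\mathbf{11}^T+\lambda I,\qquad\lambda=1-(1-\eta)\sigma_n^2\in[\eta,1]. \tag{11}$$

For fixed $n$, this rational matrix is computed in polynomial time, and $\Sigma\succeq\eta I$.

*Satisfiable formulas.* Draw one copy of $s$, and then treat the sectors independently. In each sector, with probability $1-\eta$, draw $\sigma$ and a uniform $J$, and give every obligor of type $(Q,\omega)$ the index $j=\omega_{\sigma(Q)}+J$. Otherwise give the obligors of that sector independent uniform indices. Finally, draw the values independently from the laws $\mu_{s,j}$.

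Each index is uniform given $s$, so the marginals are standard normal. By (3) and Proposition 4.2(i), the covariance is $\Sigma$. Given $s=1$, the sectors are independent and the expected loss is at least $(1-1/n)p/\alpha$. Hence $R(u')\ge p/u'-\varepsilon$ for large $n$.

*Far formulas.* We claim that, for all large $n$, every far formula that is not rejected has $R(u)\le r+\varepsilon$. Suppose not. Then along a sequence $n\to\infty$ there are far formulas and feasible vectors for which $A=\{L>u\}$ has probability greater than $r+\varepsilon$.

In each sector, let $\bar X$ be the vector of averages over types, and let $Y$ be its orthogonal projection onto the range of $\Gamma$. By (11), $\mathrm{Cov}(\bar X)=(1-\eta)\Gamma+(\lambda/n)I$. So every coordinate of $\bar X-Y$ has second moment at most $1/n$.

We can write $Y=\Psi h$, where $h$ depends linearly on $Y$ and lies in the range of $K\otimes D$. Thus $h(\cdot,\cdot,j)$ lies in the range of $K$ for each $j$, and $\sum_jh(Q,a,j)=0$. For uniform $\omega$, the number $Y(Q,\omega)$ is a sum of independent centered terms, with variance

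$$S_Q^2=\frac1n\sum_{a,j}h(Q,a,j)^2 .$$

Now pick an obligor uniformly at random. Write $X,\bar X,Y,S$ for its value and the corresponding coordinates of the quantities above. Then $X$ is standard normal, and

$$\Pr(X\le v,\,A)=E[L\,I(A)]\ge u\Pr(A),\qquad ES^2=EY^2\to1-\eta .$$

For every bounded function $\varphi$,

$$E[(X-Y)\varphi(I(A),S,Y)]=E[(\bar X-Y)\varphi(I(A),S,Y)]\to0. \tag{12}$$

Since $\bar X$ is a conditional expectation of $X$ and $\|\bar X-Y\|_2\to0$, the variables $Y^2$ are uniformly integrable.

We have $S^2\le n$ except with probability $O(1/n)$. In that case $\|h(Q,\cdot,j)\|_2\le n\le1/\tau$ for every $j$. Apply Proposition 4.2(ii) to each of the $n$ values of $j$. Outside a further event of probability at most $n\tau=1/n$, all the terms $h(Q,a,j)$ for the chosen $Q$ are smaller than $\tau$ in absolute value. Lindeberg's replacement argument then shows that, at each fixed point, the characteristic function of $Y(Q,\omega)$ over uniform $\omega$ is within $O(\tau S^2)=O(1/n)$ of that of $N(0,S^2)$. Neither $A$ nor $S$ depends on the choice of $\omega$.

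Pass to a weak limit of $(I(A),S,Y,X)$ along a subsequence. In the limit, $Y$ is $N(0,S^2)$ given $(I(A),S)$. Uniform integrability gives $ES^2=EY^2=1-\eta$, and (12) gives $E[X\mid I(A),S,Y]=Y$. The inequality $\Pr(X\le v,\,A)\ge u\Pr(A)$ persists because $X$ has no atoms. The limit is therefore admissible and has $\Pr(A)\ge r+\varepsilon$, a contradiction.

An algorithm as in (b) would thus separate satisfiable formulas from far ones. This proves the theorem. □

## 5 OTHER CREDIT RISK MEASURES

Theorem 3.1 controls every attainable loss law, so it also covers measures that account for the size of the loss. Two examples are the expected excess $E(L-u)^+$, considered by Ghosh and Juneja (2006), and the expected shortfall at tail level $\alpha\in(0,1)$,

$$\mathrm{ES}_\alpha(L)=\min_z\big\{z+\alpha^{-1}E(L-z)^+\big\}.$$

For these measures, no shift in the threshold is needed.

**Corollary 5.1** *Under the hypotheses of Theorem 3.2, and for fixed $\alpha$, the supremum and the infimum over feasible laws of $E(L-u)^+$ and of $\mathrm{ES}_\alpha(L)$ can be computed to additive error $\varepsilon$ in $O(d)$ operations.*

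**Proof:** Both measures are Lipschitz in $L^1$ with constant at most $1/\alpha$. Apply Theorem 3.1 and Proposition 2.3, each with accuracy $\alpha\varepsilon/2$. On the resulting polytope, the expected excess is linear. The expected shortfall is a minimum of boundedly many linear functions, since $z$ may be restricted to the possible values of the loss. All four extremes are therefore found by linear programming. □

The restriction on the correlations is needed here too. Take $u<u'<1/2$ in Theorem 4.1(b). The worst-case expected excess over $u$ is at least $(u'-u)(p/u'-\varepsilon)$ in one case and at most $C\eta+\varepsilon$ in the other. Since $\eta$ and $\varepsilon$ may be arbitrarily small, it cannot be approximated in polynomial time within any constant factor for normal marginals and general correlation matrices, unless P = NP.
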